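\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A Short Proof of Equilibrium Uniqueness in the Reduced-Form EPROACH Vaccination Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reopening plan that depends on vaccination coverage needs a prediction of who will vaccinate. In their EPROACH framework, Liu and Zhu obtain a unique equilibrium when Gaussian private signals are precise enough relative to the Gaussian prior. Their analysis uses a reduced form of the game, in which a player vaccinates when her probability of reopening exceeds the cost. We give a short, self-contained proof for this game under the same precision condition. The condition ensures that a certain distribution of personal thresholds has density at most one. Counting the vaccinated players at two states then identifies every equilibrium, including mixed and non-monotone ones, with no iteration and no theory of supermodular games. One further paragraph gives dominance solvability. An example shows that the result does not extend to the unreduced epidemic payoffs.
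\end{abstract}

\section{Introduction}
\label{sec:intro}
During the COVID-19 pandemic, many authorities tied the end of restrictions to vaccination coverage. Such a rule links the decisions of individuals. A vaccine may be worth its cost only if the city reopens, and the city reopens only if enough people take it. Optimism and pessimism can then both be self-fulfilling, which makes a policy hard to evaluate.

Liu and Zhu \cite{LZ} study this problem in a population game called EPROACH, where the players observe the required coverage with noise. Their central result \cite[Prop.~3]{LZ} gives a condition on the Gaussian precisions under which the equilibrium is unique. Their design of information rests on it. The result concerns the reduced form of the game, in which each player compares her probability of reopening with the cost of vaccination.

The challenge in proving it is that an equilibrium need not be monotone a priori, so the states at which the city reopens need not form an interval. The proof in \cite{LZ} first solves a system of equations for monotone equilibria. To exclude the others, it appeals to a comparison of differential equations, to the theory of supermodular games \cite{MR}, and to an iterated deletion argument for which it refers to \cite{MS03}.

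We treat all equilibria at once. The argument has two parts. First, we attach to each player a personal threshold that depends on her noise but not on the state. The precision condition bounds the density of these thresholds by one. Second, in an arbitrary equilibrium, we count the vaccinated players at the first and the last state where coverage equals the requirement. The two counts force these states to coincide. Only normal updating and elementary calculus are used.

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:form} states the game. The whole proof is in Sections~\ref{sec:incentive} and~\ref{sec:NE}. Section~\ref{sec:scope} discusses its scope, and Section~\ref{sec:control} applies it to epidemic control.

\section{Related work}
\label{sec:related}
The game is a global game \cite{CvD,MS03} of regime change. For one information type, the uniqueness condition is classical \cite{MS04,AHP}. The standard proof couples an indifference equation with a critical-mass equation, shows that the pair has one solution, and removes non-monotone equilibria by two infinite sequences of best replies. Recent work such as \cite{BEG} still starts from this pair of equations. For other classes of global games, uniqueness has been obtained by translating extremal strategies \cite{FMP} and by a contraction principle \cite{Mat}.

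The closest argument to ours is that of Morris and Shin \cite{MS98}, for one type and uniform noise. The idea of replacing iteration by the two extremes of a given equilibrium is theirs. Their extremes are signals, so they need a complementarity lemma and a monotonicity lemma for the payoff of the marginal player, which involves an implicitly defined critical state. With $K$ types there would be $2K$ extreme signals. We take extreme \emph{states}. There are only two, and the coverage at each is known because it equals the state.

Other ingredients also have precedents. S\'akovics and Steiner \cite{SS} aggregate the beliefs of heterogeneous groups at the critical state. Fixed points of a distribution of personal thresholds go back to Granovetter \cite{Gra}. Dispersion in the population is known as a source of uniqueness \cite{MShet,Kuh}, and Kuhle \cite{Kuh} indexes players by their posterior means in studying monotone equilibria. Our function $F(t)-t$ equals the function $W$ of \cite{LZ}, and we use the same bound on the normal density. What we add is the identity (\ref{eq:key}) and the two-state count, through which this function constrains an arbitrary equilibrium directly.

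\section{Formulation of the game}
\label{sec:form}
A unit mass of players is divided into finitely many classes, indexed by a degree $d$ and an information type $k$. Class $(d,k)$ has mass $m^{d,k}$, and $m^k=\sum_d m^{d,k}$. The coverage required for reopening is $\theta\sim\mathcal N(\mu,1/\sigma^2)$, which we call the state. A player of type $k$ observes $x=\theta+\xi$, where her noise $\xi\sim\mathcal N(0,1/\sigma_k^2)$ is independent of $\theta$. As usual with a continuum of players, the noise is distributed across each class according to its law. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

A \emph{profile} consists of measurable functions $a^{d,k}:\mathbb R\to[0,1]$, which give the probability of vaccinating at each signal. Its coverage at state $\theta$ is
\begin{equation*}
A(\theta)=\sum_{d,k}m^{d,k}\int a^{d,k}(x)\,\sigma_k\phi(\sigma_k(x-\theta))\,dx .
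\end{equation*}
The function $A$ takes values in $[0,1]$. It is continuous, since each integral is the convolution of a bounded function with a density. The city reopens if and only if $A(\theta)\ge\theta$.

Vaccination costs $c\in(0,1)$, and its expected gain at signal $x$ is
\begin{equation}
P\big(A(\theta)\ge\theta\mid x\big)-c .
\label{eq:gain}
\end{equation}
A profile is an \emph{equilibrium} if players vaccinate whenever (\ref{eq:gain}) is positive and abstain whenever it is negative. It is a \emph{switching} profile if each type $k$ vaccinates exactly when $x\le x_k^*$, for some cutoff $x_k^*$.

We call this game the reduced form. It is the game solved in \cite{LZ}, where (\ref{eq:gain}) enters as equation~(7). That paper motivates the game with payoffs defined by an epidemic process. Those payoffs do not imply (\ref{eq:gain}), and Section~\ref{sec:scope} shows that the theorem is false for them in general.

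\section{Equilibrium Analysis}
\label{sec:analysis}
The precision condition of \cite{LZ} is
\begin{equation}
\sum_k\frac{m^k}{\sigma_k}\le\frac{\sqrt{2\pi}}{\sigma^2}.
\label{eq:cond}
\end{equation}
We first explain what it says about the incentives of the population, and then prove uniqueness.

\subsection{Incentive Analysis}
\label{sec:incentive}
Let $q$ be the $c$-quantile of a player's posterior on $\theta$. Thus $P(\theta\le t\mid x)-c$ has the sign of $t-q$, for every $t$.

\begin{proposition}
\label{prop:count}
There is a continuous distribution function $F$ such that, when the state is $t$, the players with $q\le t$ have mass $F(t)$, as do those with $q<t$. Under (\ref{eq:cond}), the function $t-F(t)$ is strictly increasing and has a zero $\theta^*\in(0,1)$.
\end{proposition}

\begin{proof}
Put $w_k=\sigma^2/(\sigma^2+\sigma_k^2)$. The posterior of type $k$ is normal, with mean $(1-w_k)x+w_k\mu$ and a variance that does not depend on $x$. So $q=(1-w_k)x+b_k$ for a constant $b_k$. Substituting $x=\theta+\xi$ gives
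\begin{equation}
q-\theta=w_k(\eta-\theta),\qquad
\eta:=\frac{\sigma_k^2}{\sigma^2}\,\xi+\frac{b_k}{w_k}.
\label{eq:key}
\end{equation}
The personal threshold $\eta$ does not depend on the state, and its distribution function $F$ over the population has the first property.

Within type $k$, the threshold is normal with standard deviation $\sigma_k/\sigma^2$. Hence the density of $F$ is at most $\sum_k m^k\sigma^2/(\sigma_k\sqrt{2\pi})\le1$, and it attains this bound at no more than one point. So $t-F(t)$ is strictly increasing. It is negative at $0$ and positive at $1$.
\end{proof}

\subsection{Uniqueness of the Equilibrium}
\label{sec:NE}
The next statement is the main result. It contains \cite[Prop.~3]{LZ}, including the case of equality in (\ref{eq:cond}).

\begin{proposition}
\label{prop:main}
In the game with gain (\ref{eq:gain}), assume (\ref{eq:cond}). The switching profile ``vaccinate if and only if $q\le\theta^*$'' is an equilibrium. Every equilibrium agrees with it, except possibly at the one signal of each type where $q=\theta^*$.
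\end{proposition}

\begin{proof}
Since $q$ is an increasing affine function of $x$, this is a switching profile, and its coverage decreases in $\theta$. At state $\theta^*$ the coverage is $F(\theta^*)=\theta^*$. So the city reopens exactly when $\theta\le\theta^*$, the gain has the sign of $\theta^*-q$, and the profile is an equilibrium.

Now take any equilibrium. Its coverage $A:\mathbb R\to[0,1]$ is continuous, so it has a smallest fixed point $\ell$ and a largest fixed point $u$. The city reopens at every state below $\ell$ and at no state above $u$. Therefore all players with $q<\ell$ vaccinate, and no player with $q>u$ does. Counting the vaccinated players at the states $\ell$ and $u$ gives
\begin{equation*}
\ell=A(\ell)\ge F(\ell),\qquad u=A(u)\le F(u).
\end{equation*}
By Proposition~\ref{prop:count}, $u\le\theta^*\le\ell$. Hence $\ell=u=\theta^*$, which determines the action whenever $q\ne\theta^*$.
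\end{proof}

This completes the proof of the theorem. The argument in \cite{LZ} also asserts dominance solvability. That notion is defined by an iteration, so we run the customary one \cite{MS03}, shortened by (\ref{eq:key}). In each round, an action is deleted for a given class and signal if it is strictly worse than the other action against every remaining profile.

\begin{proposition}
\label{prop:dom}
Under the assumptions of Proposition~\ref{prop:main}, only the equilibrium action survives iterated deletion at each signal with $q\ne\theta^*$.
\end{proposition}

\begin{proof}
Consider the profiles left after $n$ rounds. Let $u_n$ be the supremum of the states at which one of them reopens the city, and $\ell_n$ the infimum of the states at which one of them does not. The equilibrium is never deleted, so $0\le\ell_n\le\theta^*\le u_n\le1$. Both sequences are monotone, with limits $\ell$ and $u$. Round $n+1$ deletes vaccination where $q>u_n$ and abstention where $q<\ell_n$. Put $w=\min_k w_k$. By (\ref{eq:key}), every profile left after that round satisfies
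\begin{align*}
A(\theta)&\le F\big(\theta+(u_n-\theta)/w\big) &&\text{for }\theta\le u_n,\\
A(\theta)&\ge F\big(\theta-(\theta-\ell_n)/w\big) &&\text{for }\theta\ge \ell_n.
\end{align*}
The definitions of $u_{n+1}$ and $\ell_{n+1}$ and the continuity of $F$ now give
\begin{align*}
u_{n+1}&\le F\big(u_{n+1}+(u_n-u_{n+1})/w\big),\\
\ell_{n+1}&\ge F\big(\ell_{n+1}-(\ell_{n+1}-\ell_n)/w\big).
\end{align*}
In the limit, $u\le F(u)$ and $\ell\ge F(\ell)$, so again $\ell=u=\theta^*$. Thus any $q\ne\theta^*$ lies outside $[\ell_n,u_n]$ for some $n$.
\end{proof}

\subsection{Scope of the Result}
\label{sec:scope}
The following remarks are not needed for the proofs above.

\emph{Heterogeneous payoffs.} The cost affects only the mean of $\eta$. Hence Propositions~\ref{prop:count}--\ref{prop:dom} and their proofs remain valid when each class has its own cost $c^{d,k}\in(0,1)$ and its own cutoff. This covers any class whose gain from vaccination is a constant $\Delta^+>0$ after reopening and a constant $\Delta^-<0$ otherwise: take $c^{d,k}=-\Delta^-/(\Delta^+-\Delta^-)$.

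\emph{Sharpness.} The first paragraph of the proof of Proposition~\ref{prop:main} turns any fixed point of $F$ into an equilibrium. Suppose that (\ref{eq:cond}) fails, and let $c=\mu=1/2$. Then $\eta$ has mean $1/2$ in every type, so $F(1/2)=1/2$ and $F'(1/2)>1$. Since $F(0)>0$ and $F(1)<1$, there are at least three switching equilibria. So (\ref{eq:cond}) is the weakest condition that gives uniqueness for all $c$ and $\mu$.

\emph{The unreduced payoffs.} In \cite{LZ}, the infection probability of a player who abstains ($i=0$) or vaccinates ($i=1$) obeys
\begin{equation}
\begin{aligned}
\dot I^{d,k}_i&=-\gamma I^{d,k}_i+\alpha^s\lambda_i d\,(1-I^{d,k}_i)\,\Theta,\\
\Theta&=\bar d^{-1}\sum_{d,k,i}d\,m^{d,k}_iI^{d,k}_i .
\end{aligned}
\label{eq:sis}
\end{equation}
Here $m_i^{d,k}$ is the mass in class $(d,k)$ that takes action $i$, $\bar d$ is the mean degree, $\lambda_0=\lambda$ and $\lambda_1=\beta\lambda$. The factor $\alpha^s$ equals $1$ after reopening and $\alpha$ otherwise, and $\alpha,\beta,\gamma,\lambda\in(0,1)$. The unreduced gain from vaccination is $r\,(I^{d,k}_0(T)-I^{d,k}_1(T))-c$, for a horizon $T$ and a morbidity risk $r$.

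For this gain, (\ref{eq:cond}) does not ensure uniqueness. Let all degrees be $1$, and take $r=1$, $c=0.09$, $\beta=1/2$, $e^{\lambda T}=49$ and $I_i(0)=1/2$. At the boundary values $\gamma=0$ and $\alpha=1$, put $y=\exp(-\frac\lambda2\int_0^T\Theta)$. Then $1-I_0(T)=y^2/2$ and $1-I_1(T)=y/2$, so the gain is $(y-y^2)/2-c$.
\begin{itemize}
\item If nobody vaccinates, $\Theta=I_0$ is logistic and $1-I_0(T)=1/50$. So $y=1/5$, and the gain is $2/25-c<0$.
\item If everybody vaccinates, $\Theta=I_1$ is logistic and $1-I_1(T)=1/8$. So $y=1/4$, and the gain is $3/32-c>0$.
\end{itemize}
By continuous dependence on parameters, these signs persist in both regimes for small $\gamma>0$ and $\alpha$ close to $1$. The two constant profiles, whose cutoffs are $-\infty$ and $+\infty$, are then equilibria for all precisions. Admitting only finite cutoffs does not rescue the statement: for $0<r<c$ the gain is always negative, and no such equilibrium exists. The theorem must therefore be read with the gain (\ref{eq:gain}), as in its original proof.

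\section{Informational epidemic control}
\label{sec:control}
Liu and Zhu use the equilibrium to find sets of private precisions that eliminate the disease after reopening \cite[Prop.~4]{LZ}. The distribution $F$ gives such sets explicitly. Let $F_k$ be the distribution function of $\eta$ in type $k$. Let $V_k$ be that of $q$ in type $k$, averaged over the prior. With $z=\Phi^{-1}(c)$ and $\rho_k=\sqrt{\sigma^2+\sigma_k^2}$, we have $b_k=w_k\mu+z/\rho_k$, so
\begin{align*}
F_k(t)&=\Phi\big((\sigma^2(t-\mu)-z\rho_k)/\sigma_k\big),\\
V_k(t)&=\Phi\big(\sigma(\rho_k(t-\mu)-z)/\sigma_k\big).
\end{align*}
Following \cite{LZ}, we run (\ref{eq:sis}) with the ex ante vaccinated masses $m_1^{d,k}=m^{d,k}V_k(\theta^*)$, rather than those at a realized state. Put $e_d=(1-\gamma/(d\lambda))/(1-\beta)$. For a target $\tau\in(0,1)$, define
\begin{equation*}
\Sigma^{d,k}=\{\sigma_k>0:\ F_k(\tau)\ge\tau,\ V_k(\tau)>e_d\}.
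\end{equation*}

\begin{proposition}
\label{prop:control}
Suppose that (\ref{eq:cond}) holds and that $\sigma_k\in\bigcap_d\Sigma^{d,k}$ for every $k$. With the ex ante masses, the disease-free state of (\ref{eq:sis}) is globally asymptotically stable after reopening. If $\Phi(\sigma(1-c-\mu))>e_d$ for all $d$, then $\tau$ can be chosen so that these hypotheses hold whenever $\min_k\sigma_k$ is large enough.
\end{proposition}

\begin{proof}
Since $F(\tau)=\sum_km^kF_k(\tau)\ge\tau$, we have $\theta^*\ge\tau$ and $V_k(\theta^*)>e_d$. So there is $\varepsilon>0$ with $d\lambda(1-(1-\beta)V_k(\theta^*))\le\gamma-\varepsilon$ for all $d$ and $k$. As in \cite{LZ}, we use $\Theta$ as a Lyapunov function. Bounding $1-I^{d,k}_i$ by $1$ in (\ref{eq:sis}) and summing gives $\dot\Theta\le-\varepsilon\Theta$. Together with $\dot I^{d,k}_i\le-\gamma I^{d,k}_i+\lambda d\,\Theta$, this gives global exponential stability.

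For the last claim, choose $\tau\in(0,1-c)$ with $\Phi(\sigma(\tau-\mu))>\max_de_d$. As $\sigma_k\to\infty$, we have $F_k(\tau)\to1-c$ and $V_k(\tau)\to\Phi(\sigma(\tau-\mu))$. Condition (\ref{eq:cond}) also holds once all $\sigma_k$ are large.
\end{proof}

The condition in the last claim is inequality~(22) of \cite{LZ}. Some condition is needed for the sets to have a common point, because a weak vaccine cannot eliminate the disease even at full coverage.

\section{Conclusion}
\label{sec:conclusion}
We have proved the uniqueness theorem of Liu and Zhu for the reduced-form vaccination game under their precision condition. One identity turns that condition into a bound on the density of personal thresholds, and a count at two states then determines every equilibrium. For the unreduced epidemic payoffs, precise signals alone do not ensure uniqueness. Finding assumptions on the epidemic that restore it is a natural next step.

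\end{document}
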